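# The Cost of Large Subsets in Kronecker Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kronecker Determinantal Point Process (KronDPP) on $N$ items has a kernel that is the tensor product of $m$ smaller matrices. Mariet and Sra, who introduced the model, asked how to overcome the cubic dependence of its cost on the subset size $\kappa$. We study this question for the likelihood and for their learning update, with a fixed number $m\ge2$ of equal-sized factors.

Both quantities can be computed in $O(N^{2+1/m})$ expected arithmetic operations. Our main result is a reduction from $(2m+1)$-clique. Under the combinatorial clique hypothesis, it shows that no combinatorial algorithm has a smaller exponent, even for kernels of condition number below 2 and additive error $N^{-5}$. At a smaller inverse-polynomial error, the same holds when the subset is drawn from the model itself.

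For two factors we also prove a bound that needs no hypothesis. On suitable subsets of size $\kappa\le N/10$, cancellation-free algorithms for the log-determinant need $\kappa^2\min(\kappa,\sqrt N)$ operations up to logarithmic factors, and this is attained.

## 1 Introduction

Determinantal Point Processes (DPPs) are a standard way to model diverse subsets of a ground set [14]. Their probabilities are determinants, so large ground sets call for structured kernels. Mariet and Sra [17] proposed Kronecker products, together with a learning algorithm called KrK-Picard.

For two factors and $s$ training subsets of size at most $\kappa$, a KrK-Picard update costs $O(s\kappa^3+N^2)$ in batch form and $O(N\kappa^2+N^{3/2})$ in stochastic form [17, Thm. 3.3]. Both bounds return to $N^3$ when a subset holds a constant fraction of the items, as samples typically do when the eigenvalues of the kernel are of constant order. The conclusion of [17] identifies subset size as the remaining obstacle to scalability.

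To state the question precisely, fix $m\ge2$ and positive definite $n\times n$ sub-kernels $L_1,\dots,L_m$. Put $N=n^m$ and $L=L_1\otimes\cdots\otimes L_m$. The probability of a subset and the log-likelihood of training data are

$$\mathcal P_L(Y)=\frac{\det L_Y}{\det(I+L)},\qquad \phi=\frac1s\sum_{i=1}^s\log\mathcal P_L(Y_i).$$

Let $\Gamma$ be the gradient of $\phi$ in $L_1$, that is, the symmetric matrix with $d\phi=\operatorname{Tr}(\Gamma\,dL_1)$. We consider the update

$$L_1^+=L_1+\frac nN\,L_1\Gamma L_1. \tag{1}$$

For $m=2$ this is the KrK-Picard update with unit step [17, App. B.1]. The normalizer $\det(I+L)$ follows from the spectra of the sub-kernels. The difficulty is $L_Y$, which is generally not a Kronecker product. The same submatrices arise for Gaussian processes on incomplete grids [15].

Maximizing the likelihood of a general DPP is NP-hard [9], but this says nothing about the cost of one evaluation. The closest lower bound we know is due to Musco et al. [19], who reduce triangle detection to accurate determinants of dense matrices. Applied to one sub-kernel, it gives a conditional bound of $N^{3/m}$. For two factors, this leaves the exponent anywhere between $3/2$ and $3$.

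Our conditional results use the *combinatorial clique hypothesis* [16, Hyp. 1.3]: for fixed $h\ge3$ and $\varepsilon>0$, no combinatorial algorithm, even a randomized one, detects $h$-cliques in $\nu$-vertex graphs in time $O(\nu^{h-\varepsilon})$. "Combinatorial" is the customary informal term for algorithms that avoid Strassen-like fast matrix multiplication. Our theorems are stated as reductions and do not depend on its definition.

Several other fine-grained hypotheses were refuted in 2026 [2, 3]. To our knowledge this one stands, and the best combinatorial bound is $\nu^h/2^{\Omega(\sqrt{\log\nu})}$ [6].

**Contributions.** We show that $\phi$ and the update (1) can be computed with exponent $2+1/m$ per subset (Thm. 3.1). This part assembles classical tools. Our main contribution is three matching lower bounds.

- An $O(N^c)$ algorithm for either quantity, with $c\ge3/2$ and error $N^{-5}$, counts $(2m+1)$-cliques in time $O(\nu^{mc+\varepsilon})$ (Thm. 3.3). Under the hypothesis, the combinatorial exponent is therefore $5/2$ for two factors, and it exceeds 2 for every fixed number of factors.
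- At a smaller inverse-polynomial error, the same conditional bound holds for algorithms that succeed only on nine tenths of the samples from each kernel (Thm. 3.6).
- For two factors and suitable subsets, cancellation-free circuits for the log-determinant need size $\kappa^2\min(\kappa,\sqrt N)$ up to logarithmic factors (Thm. 4.1). This bound is unconditional.

These results concern accurate evaluation. They do not bound the cost of sampling, or of learning from coarse gradient estimates.

## 2 Preliminaries

We write $\|\cdot\|$ for the operator norm, and $\tilde O$ hides powers of $\log N$. Constants may depend on $m$ and on other fixed parameters.

**Definition 2.1.** Given the sub-kernels and training subsets, $\mathrm{Likelihood}(\delta)$ asks for $\phi$ within additive error $\delta$. The task $\mathrm{Update}(\delta)$ asks for every entry of $L_1^+$ within additive error $\delta$. A kernel is *tame* if $\|L_t-I\|\le1/(4m)$ for all $t$ and the entries of the $L_t$ are dyadic rationals with $O(\log N)$ bits.

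Unless stated otherwise, $s=1$ and algorithms run on a word RAM with success probability at least $9/10$. A tame kernel has $\|L-I\|\le e^{1/4}-1<1/3$, so its condition number is below 2.

To treat the two tasks together, define for a subset $R$

$$f_1(L,R)=\log\det L_R,$$

$$f_2(L,R)=\frac{d}{d\tau}\Big|_{\tau=1}\log\det\big((I+\tau(L_1-I))\otimes L_2\otimes\cdots\otimes L_m\big)_R .$$

Both vanish at $R=\emptyset$.

**Proposition 2.2.** *Let $L$ be tame and let $\delta$ be inverse polynomial in $N$. There are numbers $c_1(L),c_2(L)$, independent of $R$, such that:*

1. *A solution of $\mathrm{Likelihood}(\delta)$ on $R$ gives $f_1(L,R)-c_1(L)$ within $\delta$.*
2. *A solution of $\mathrm{Update}(\delta)$ on $R$ gives $f_2(L,R)-c_2(L)$ within $N^{5/4}\delta$, after $\tilde O(N^{3/2})$ further time.*

*Proof.* Take $c_1=\log\det(I+L)$, and let $c_2$ be the corresponding derivative in $\tau$. The first claim is immediate. For the second, (1) gives

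$$f_2-c_2=\operatorname{Tr}\big(\Gamma(L_1-I)\big)=\frac Nn\operatorname{Tr}\big((L_1^+-L_1)T\big),\qquad T=L_1^{-1}(L_1-I)L_1^{-1}.$$

Here $\|T\|\le\frac18(\frac87)^2<\frac16$. By Cauchy–Schwarz, an entrywise error $\delta$ in $L_1^+$ changes the right side by at most $(N/n)(n\delta)(\sqrt n/6)\le N^{5/4}\delta/6$. A Neumann series gives $T$ to any inverse-polynomial accuracy in time $\tilde O(n^3)$. ∎

All our hard instances share one layout. Let $r\ge3$ be odd, let $\Sigma$ be a finite set, and index each sub-kernel by $\mathbb Z_r\times\Sigma$. We call the first component the *layer*.

Given $\Sigma\times\Sigma$ matrices $B_{t,\ell}$, let $H_t$ be the symmetric matrix with block $B_{t,\ell}$ in position $(\ell,\ell+1)$, its transpose in position $(\ell+1,\ell)$, and zeros elsewhere. Given *filters* $Z_\ell\subseteq\Sigma^m$, define the *layered subset* $Y$ and the matrix $M$ by

$$Y^\ell=\{((\ell,u_1),\dots,(\ell,u_m)):u\in Z_\ell\},\qquad Y=\bigcup_\ell Y^\ell,\qquad M=(H_1\otimes\cdots\otimes H_m)_Y .$$

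**Proposition 2.3.** *We have $\|H_t\|\le2\max_\ell\|B_{t,\ell}\|$. Moreover, for all scalars $x_1,\dots,x_m$,*

$$\big((I+x_1H_1)\otimes\cdots\otimes(I+x_mH_m)\big)_Y=I+x_1\cdots x_mM, \tag{2}$$

$$\operatorname{Tr}M^r=2r\sum_{u^0\in Z_0,\dots,u^{r-1}\in Z_{r-1}}\ \prod_{\ell\in\mathbb Z_r}\prod_{t=1}^mB_{t,\ell}(u^\ell_t,u^{\ell+1}_t). \tag{3}$$

*Proof.* The matrix $H_t$ is the sum of a block cyclic shift of norm $\max_\ell\|B_{t,\ell}\|$ and its transpose.

For two items of $Y$ in the same layer, only the identity contributes in each factor. For items in different layers, only $x_tH_t$ contributes. This gives (2).

Since $r$ is odd, a closed walk of $r$ steps $\pm1$ on $\mathbb Z_r$ goes once around the cycle. There are $r$ starting layers and two directions, which gives (3). ∎

## 3 Computing the likelihood and the updates

### 3.1 Algorithm and complexity

Although $L_Y$ is not a Kronecker product, it can be multiplied by a vector quickly [1, 15]. Combining this with conjugate gradients [10] and a random diagonal scaling, as in Wiedemann's method [22], gives the following bounds.

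**Theorem 3.1 (Upper bounds).** *Consider one subset of size $\kappa\ge1$.*

1. *For arbitrary positive definite sub-kernels, $\phi$ and $L_1^+$ can be computed in exact real arithmetic with $O(\kappa N^{1+1/m})$ expected operations and $O(N)$ space. For $m=2$, $O(\kappa^2\min(\kappa,\sqrt N)+N^{3/2})$ expected operations suffice.*
2. *For tame kernels and any fixed $C$, both tasks can be solved with error $N^{-C}$ in deterministic time $\tilde O(N^{2+1/m})$.*

The proof is in App. A. As in [17], part 1 charges $O(n^3)$ for diagonalizing a sub-kernel. We make no claim about its numerical stability.

Only schoolbook matrix products are used. With matrix multiplication exponent $\omega$, the arithmetic exponent drops to $2+(\omega-2)/m$. A lower bound of $2+1/m$ must therefore exclude fast matrix multiplication.

### 3.2 Lower bound from cliques

Lincoln, Vassilevska Williams and Williams [16] turn a $(2m+1)$-clique into a cycle by sliding a window of $m$ vertices around it. We would like to store the window with one vertex in each Kronecker factor. However, $2m+1\equiv1\pmod m$, so after a full turn every vertex returns in the wrong factor. A Kronecker product cannot move information between its factors.

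The subset $Y$ can do so: one factor guesses a value held by another, and a filter checks the guess. Guessing a whole vertex would square the size of the factors. We therefore move one digit at a time. Splitting vertices into digits is in the spirit of the embeddings of [8, 18].

**Proposition 3.2 (Encoding cliques).** *Fix $d\ge1$, and put $h=2m+1$ and $r=h+2d$. Let $G$ be a graph on $\nu=q^d$ vertices, where $q$ is a power of 4, and let $\operatorname{cl}(G)$ be its number of ordered $h$-cliques. In time $\tilde O(N)$ one can build a layered instance with $n=r\nu q$ and $\|H_t\|\le1$ such that*

$$\operatorname{Tr}M^r=2r\,2^{-mr}\,\nu^{-(3m+1)}\operatorname{cl}(G). \tag{4}$$

*The entries of each $H_t$ are nonnegative integer multiples of $1/(2\nu)$.*

*Proof.* Identify the vertices with strings of $d$ digits from $\{0,\dots,q-1\}$. Let $\Sigma$ consist of the pairs $(v,c)$ of a vertex and a scratch digit. We view an element of $\Sigma^m$ as the contents of $m$ registers, indexed modulo $m$.

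Step $j$ leads from layer $j-1$ to layer $j$. The changes it allows in register $t$ form a 0/1 matrix $A_{t,j-1}$.

*Sliding.* The filters $Z_0,\dots,Z_h$ require zero scratch digits and pairwise adjacent vertices. In step $j\le h$, register $j\bmod m$ changes from $(v,0)$ to $(v',0)$ for any neighbor $v'$ of $v$. The other registers do not change.

*Rotating.* For each digit position $p=1,\dots,d$ there are two further steps.

- Every register changes from $(v,0)$ to $(v,c)$ for any digit $c$. The next filter requires, for all $t$, that the scratch digit of register $t$ equal digit $p$ of the vertex in register $t+1$.
- Every register overwrites digit $p$ of its vertex with its scratch digit and resets the scratch digit to zero. The next filter is all of $\Sigma^m$, except that the last step returns to layer 0.

Together, these $2d$ steps move the vertex in register $t+1$ to register $t$, for all $t$. There is exactly one way to carry them out.

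Call a cyclic sequence $(u^\ell)_{\ell\in\mathbb Z_r}$ a *closed run* if it obeys all steps and filters. In a closed run, let $w_1,\dots,w_m$ be the initial vertices, and let $w_{j+m}$ be the vertex that replaces $w_j$ in step $j$. Layer $j\le h$ then holds $w_{j+1},\dots,w_{j+m}$.

At layer $h$, the vertex $w_{h+t}$ lies in register $t+1$. The rotation moves it to register $t$, so closing the run forces $w_{h+t}=w_t$ for $1\le t\le m$.

For $1\le j\le h$, the vertices $w_j$ and $w_{j+e}$ are adjacent. For $1\le e<m$ this is checked by $Z_{j-1}$, and for $e=m$ by step $j$. Any two elements of $\mathbb Z_h$ are at cyclic distance at most $m$, so $(w_1,\dots,w_h)$ is a clique. Conversely, each ordered clique determines exactly one closed run.

It remains to normalize. We bound $\|A_{t,\ell}\|$ by a number $a_{t,\ell}$ as follows:

- $a_{t,\ell}=\nu$ for the $h$ adjacency matrices;
- $a_{t,\ell}=1$ for the identities;
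- $a_{t,\ell}=\sqrt q$ for the $2dm$ rotation matrices, whose maximum row sum times maximum column sum is $q$.

Set $B_{t,\ell}=A_{t,\ell}/(2a_{t,\ell})$. Each $a_{t,\ell}$ divides $\nu$, and their product is $\nu^hq^{dm}=\nu^{3m+1}$. Prop. 2.3 now gives all the claims. ∎

As in [19], we read the trace from the expansion of a determinant. Using one very small perturbation would require an accuracy exponent that grows with $d$. We avoid this by fitting a polynomial to perturbations of constant size.

**Theorem 3.3 (Worst-case subsets).** *Let $c\ge3/2$. Suppose that $\mathrm{Likelihood}(N^{-5})$ or $\mathrm{Update}(N^{-5})$ can be solved for tame kernels in time $O(N^c)$. Then for every $\varepsilon>0$, the $(2m+1)$-cliques of a $\nu$-vertex graph can be counted in randomized time $O(\nu^{mc+\varepsilon})$. The reduction uses no fast matrix multiplication.*

*Proof.* Fix $d>mc/\varepsilon$. Pad the graph with isolated vertices so that Prop. 3.2 applies. This increases $\nu$ by a factor of at most $4^d$, and $N=O(\nu^{m(1+1/d)})$.

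Let $\rho$ be the largest power of two not exceeding $1/(4m)$. For $z\in[-1,1]$ set

$$L(z)=(I+z\rho H_1)\otimes(I+\rho H_2)\otimes\cdots\otimes(I+\rho H_m).$$

Let $F(z)=f_i(L(z),Y)$, where $i=1$ for the likelihood and $i=2$ for the update. By (2),

$$F(z)=\sum_{j\ge1}F_jz^j,\qquad F_j=(-1)^{j+1}j^{\,i-2}\rho^{mj}\operatorname{Tr}M^j .$$

Since $\|M\|\le1$, we have $|F_j|\le N64^{-j}$. By (4) and $\nu^m\le N$, the coefficient $F_r$ equals $\operatorname{cl}(G)$ times a known positive number of size $\Omega(N^{-7/2})$. It therefore suffices to find $F_r$ within $o(N^{-7/2})$.

Put $J=\lceil\log_2N\rceil$ and $\eta=2N^{-15/4}$. The degree-$J$ Taylor polynomial $P$ of $F$ is within $N^{-5}\le\eta$ of $F$ on $[-1,1]$.

Take a uniform grid on $[-1,1]$ whose spacing is a power of two between $1/(2J^2)$ and $1/J^2$. At each grid point $L(z)$ is tame. Call the algorithm there on $Y$ and on $\emptyset$, and subtract the results. By Prop. 2.2, this gives $F(z)$ within $\eta$. Taking medians of $O(\log N)$ repetitions makes all these estimates valid with probability $1-o(1)$.

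Now find a polynomial $\tilde P$ of degree at most $J$ that is within $2\eta$ of all the estimates. This is a linear program of polylogarithmic size, and $P$ is feasible. On the grid, $|\tilde P-P|\le4\eta$.

Markov's inequality states that $\|p'\|_\infty\le J^2\|p\|_\infty$ on $[-1,1]$ for polynomials of degree at most $J$. Every point is within $1/(2J^2)$ of the grid, so

$$\|\tilde P-P\|_\infty\le4\eta+\tfrac12\|\tilde P-P\|_\infty .$$

Thus $\|\tilde P-P\|_\infty\le8\eta$. After $r$ more applications of Markov's inequality, the coefficient of $z^r$ in $\tilde P$ is within $8\eta J^{2r}=o(N^{-7/2})$ of $F_r$.

The total time is $\tilde O(N^c)=O(\nu^{mc+\varepsilon})$. ∎

If $c<2+1/m$, then $mc<2m+1$. Together with Thm. 3.1, this determines the exponent.

**Corollary 3.4.** *Under the combinatorial clique hypothesis, the optimal exponent of combinatorial algorithms for $\mathrm{Likelihood}(N^{-5})$ and $\mathrm{Update}(N^{-5})$ on tame kernels is $2+1/m$.*

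**Batch updates.** Under the same hypothesis, a combinatorial algorithm cannot lower the exponent per subset by sharing work across a training set.

**Corollary 3.5.** *Let $c\ge3/2$ and $a>0$. Suppose that either task, on tame kernels with $s$ subsets and error $N^{-5}/s$, can be solved in time $O(N^a+sN^c)$. Then for every integer $b\ge2am$ and every $\varepsilon>0$, the $(2m+1+b)$-cliques can be counted in randomized time $O(\nu^{b+mc+\varepsilon})$.*

*Proof.* Keep the kernels $L(z)$, and use one subset for each of the $s=\nu^b$ ordered $b$-tuples of vertices. If the tuple is not a clique, use $\emptyset$. Otherwise use $Y$, with $Z_0,\dots,Z_h$ also requiring every stored vertex to be adjacent to the whole tuple.

The closed runs of all these subsets correspond bijectively to the ordered $(h+b)$-cliques. Both $\phi$ and $L_1^+$ are averages over the subsets. Subtracting the result for $s$ empty subsets therefore gives the sum of the functions $F$ within $\eta$. The proof of Thm. 3.3 applies to this sum with $J=\lceil\log_2(sN)\rceil$. Finally, $N^a=O(\nu^{2am})=O(\nu^b)$. ∎

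### 3.3 Subsets drawn from the model

The subset in Prop. 3.2 is highly structured, whereas training data are meant to resemble samples from a DPP. At higher accuracy, such samples are just as hard.

**Theorem 3.6 (Typical subsets).** *For every $c\ge3/2$ and $\varepsilon>0$ there is a constant $C=C(m,c,\varepsilon)$ with the following property. Fix one of the tasks $\mathrm{Likelihood}(N^{-C})$ and $\mathrm{Update}(N^{-C})$. Suppose that an algorithm runs in time $O(N^c)$ and, for every tame $L$, solves this task with probability at least $9/10$ over $Y\sim\mathcal P_L$ and its own coins.*

*Then $(2m+1)$-cliques can be detected in randomized time $O(\nu^{mc+\varepsilon})$. The reduction uses no fast matrix multiplication.*

The proof is in App. B. We choose a kernel so close to $I$ that its samples are almost uniform. We then flip the layers of the hard subset inside a random subset and take an alternating sum. The lowest-order terms that survive must come from cliques.

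Low-degree self-reductions are well established for subgraph counting [5, 7]. The step that raises the success probability is a direct-product argument of the kind used in [11].

## 4 Cancellation-free algorithms

We now take $m=2$ and restrict the algorithm in place of assuming a hypothesis. This also lets us determine the dependence on $\kappa$.

Use the layout of Section 2 with $r=5$ and $|\Sigma|=\nu$, so that $N=25\nu^2$. Let all entries of the $B_{t,\ell}$ be indeterminates, and set $L=(I-zH_1)\otimes(I+H_2)$. For a layered subset $Y$, (2) gives

$$-\log\det L_Y=\sum_{j\ge1}\frac{z^j}{j}\operatorname{Tr}M^j. \tag{5}$$

All coefficients of this series are nonnegative.

A *cancellation-free circuit* starts from $z$, the indeterminates and nonnegative constants. Each gate adds two values, multiplies two values, or applies a univariate power series with nonnegative coefficients to a value divisible by $z$. The circuit may depend arbitrarily on $Y$.

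This model includes summing (5) to any order by matrix-vector products. It also includes Gaussian elimination in any order of diagonal pivots. Indeed, if the current Schur complement is $I-S$, eliminating index $k$ adds $-\log(1-S_{kk})$ to the answer and $S_{ik}S_{kj}/(1-S_{kk})$ to $S_{ij}$.

**Theorem 4.1 (Dependence on subset size).** *Let $\kappa\le N/10$ be a positive multiple of 5. There is a layered subset $Y$ of size $\kappa$ such that every cancellation-free circuit computing (5) modulo $z^6$ has size*

$$\Omega\big(\kappa^2\min(\kappa,\sqrt N)/\log^{10}N\big).$$

*For every layered subset of size $\kappa$ and every fixed order of truncation, size $O(\kappa^2\min(\kappa,\sqrt N))$ suffices.*

The proof is in App. C. The coefficient of $z^5$ is a sum over labelings of the pentagonal prism, a graph of treewidth 4.

Komarath, Pandey and Rahul [13] showed that treewidth governs the monotone complexity of such sums when every edge carries variables, using monomial counting as in [12]. Here five of the edges are constraints fixed by $Y$, which the circuit is free to exploit. We handle them by excluding large bicliques, an idea that goes back to Nechiporuk [20].

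## 5 Conclusion and future work

For subsets of linear size, Kronecker structure lowers the exponent of the likelihood and of the KrK-Picard update from 3 to $2+1/m$. Under the combinatorial clique hypothesis, combinatorial algorithms can go no further at inverse-polynomial accuracy, even on samples from the model.

Three questions remain open. First, for two factors and $\sqrt N\ll\kappa\ll N$, we have proved $\kappa^2\sqrt N$ optimal only for cancellation-free circuits. Second, we do not know whether the lower bound persists when the log-likelihood is needed only within a constant. Third, with fast matrix multiplication, our results place the exponent between $1/m$ times that of $(2m+1)$-clique counting (provided this ratio exceeds $3/2$) and $2+(\omega-2)/m$, and they do not determine it.

## References

[1] A. Airola and T. Pahikkala. Fast Kronecker product kernel methods via generalized vec trick. *IEEE Trans. Neural Netw. Learn. Syst.*, 2018.

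[2] J. Alman, B. Li, N. Pant, K. Pratt and R. Williams. Finding hypercliques faster than brute force. arXiv:2611.05082, 2026.

[3] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[4] S. Arnborg, A. Proskurowski and D. Corneil. Forbidden minors characterization of partial 3-trees. *Discrete Math.*, 1990.

[5] E. Boix-Adserà, M. Brennan and G. Bresler. The average-case complexity of counting cliques in Erdős–Rényi hypergraphs. *FOCS*, 2019.

[6] P. Cui, Y. Liu and D. Woodruff. Combinatorial Boolean matrix multiplication in $n^3/2^{\Omega(\sqrt{\log n})}$ time. arXiv:2611.06717, 2026.

[7] M. Dalirrooyfard, A. Lincoln and V. Vassilevska Williams. New techniques for proving fine-grained average-case hardness. arXiv:2008.06591, 2020.

[8] A. Fan, P. Koutris and H. Zhao. The fine-grained complexity of Boolean conjunctive queries and sum-product problems. *ICALP*, 2023.

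[9] E. Grigorescu, B. Juba, K. Wimmer and N. Xie. Hardness of maximum likelihood learning of DPPs. arXiv:2205.12377, 2022.

[10] M. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, 1952.

[11] S. Hirahara and N. Shimizu. Hardness self-amplification: simplified, optimized, and unified. *STOC*, 2023.

[12] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM*, 1982.

[13] B. Komarath, A. Pandey and C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. *ICALP*, 2022.

[14] A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Found. Trends Mach. Learn.*, 2012.

[15] J. A. Lin, S. Ament, M. Balandat, D. Eriksson, J. M. Hernández-Lobato and E. Bakshy. Scalable Gaussian processes with latent Kronecker structure. *ICML*, 2025.

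[16] A. Lincoln, V. Vassilevska Williams and R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. arXiv:1712.08147, 2017.

[17] Z. Mariet and S. Sra. Kronecker determinantal point processes. arXiv:1605.08374, 2016.

[18] D. Marx. Can you beat treewidth? *Theory of Computing*, 2010.

[19] C. Musco, P. Netrapalli, A. Sidford, S. Ubaru and D. Woodruff. Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. arXiv:1704.04163, 2017.

[20] E. Nechiporuk. On a Boolean matrix. *Problemy Kibernetiki*, 1969.

[21] P. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory Ser. B*, 1993.

[22] D. Wiedemann. Solving sparse linear equations over finite fields. *IEEE Trans. Inform. Theory*, 1986.

## Appendix A: Proof of Thm. 3.1

Write $L'=L_2\otimes\cdots\otimes L_m$. Given $w\in\mathbb R^Y$, pad it with zeros and reshape it into an $n\times(N/n)$ matrix $X$. Then $L_Yw$ consists of the entries of $L_1XL'$ indexed by $Y$. The gradient of $w^\top L_Yw$ in $L_1$ is $XL'X^\top$.

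Applying one factor at a time computes both in $O(Nn)$ operations. If $m=2$ and $\kappa\ge n$, then $O(\kappa n)$ operations suffice, since $X$ has at most $\kappa$ nonzero entries and only $\kappa$ entries of $L_1(XL_2)$ are needed.

### A.1 Arbitrary kernels

Let $L_1=U\operatorname{diag}(\lambda_a)U^\top$, and let $\mu$ range over the eigenvalues of $L'$. The log-normalizer and its gradient are

$$\sum_{a,\mu}\log(1+\lambda_a\mu),\qquad U\operatorname{diag}\Big(\sum_\mu\frac{\mu}{1+\lambda_a\mu}\Big)U^\top .$$

They cost $O(n^3+N)$ operations, as in [17].

For the term $\log\det L_Y$, draw a diagonal matrix $D$ and a vector $b$ with independent entries uniform in $\{1,\dots,2\kappa^2\}$. Put $S=DL_YD$. The determinant of $[b,Sb,\dots,S^{\kappa-1}b]$ is a polynomial of degree at most $\kappa^2$ in these entries.

This polynomial is nonzero. For $D=\operatorname{diag}(\theta,\dots,\theta^\kappa)$ with $0<\theta<1$, the $j$th largest eigenvalue of $S$ lies in $\theta^{2j}[\lambda_{\min}(L_Y),\lambda_{\max}(L_Y)]$. For small $\theta$ the spectrum is therefore simple, and some $b$ is cyclic. By the Schwartz–Zippel lemma, our random $b$ is cyclic with probability at least $1/2$.

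Run conjugate gradients on $(S,b)$, restarting with a new draw if a residual vanishes before step $\kappa$. A cyclic $b$ yields $\kappa$ nonzero orthogonal residuals $e_j$ and $\kappa$ directions $p_j$ that are $S$-orthogonal. Each $p_j-e_j$ lies in the span of the earlier residuals [10]. The two bases thus have equal determinants, so

$$\det S=\prod_j\frac{p_j^\top Sp_j}{e_j^\top e_j},\qquad L_Y^{-1}=\sum_j\frac{(Dp_j)(Dp_j)^\top}{p_j^\top Sp_j}.$$

The first identity gives $\det L_Y=\det S/(\det D)^2$. Since $d\log\det L_Y=\operatorname{Tr}(L_Y^{-1}dL_Y)$, the second expresses the gradient as a weighted sum of $\kappa$ matrices $XL'X^\top$. Both can be accumulated during the iteration in $O(N)$ space.

The cost is $O(\kappa Nn)$ in general, and $O(\kappa^2n)$ when $m=2$ and $\kappa\ge n$. If $m=2$ and $\kappa<n$, factor and invert $L_Y$ directly in $O(\kappa^3)$ operations. Each entry of the inverse then contributes to one entry of the gradient.

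### A.2 Tame kernels

Put $E=L-I$, so that $L_Y=I+E_Y$ and $I+L=2(I+E/2)$. Since $\|E\|<1/3$, the series for their logarithms and inverses reach any inverse-polynomial accuracy after $O(\log N)$ terms.

Compute the required powers of $E$ and $E_Y$ exactly, column by column. This takes $O(N^2n\log N)$ operations on numbers of $O(\log^2N)$ bits, and it gives $\phi$.

Let $\Delta$ be $L_Y^{-1}$ padded with zeros, minus $(I+L)^{-1}$. Then $\Gamma_{ab}=\operatorname{Tr}(\Delta_{(ab)}L')$, where $\Delta_{(ab)}$ is the $(a,b)$ block. Forming $\Gamma$ and (1) takes $O(N^2)$ more operations and amplifies errors only polynomially. ∎

## Appendix B: Proof of Thm. 3.6

Take $d$, $\rho$, the padded graph and the instance of Prop. 3.2 as in Thm. 3.3. Put $D=mr$ and $C=(D+2)^2$. We use the kernel

$$L=(I+xH_1)\otimes\cdots\otimes(I+xH_m),$$

and write $f(R)$ for $f_1(L,R)$ or $f_2(L,R)$, according to the task. For a subset $R$ of the ground set and $S\subseteq\mathbb Z_r$, define

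$$R^S=R\,\triangle\bigcup_{\ell\in S}Y^\ell,\qquad \Psi_R(x)=\sum_{S\subseteq\mathbb Z_r}(-1)^{r-|S|}f(R^S).$$

### B.1 The leading coefficient

**Proposition B.1.** *The Taylor series of $\Psi_R$ has no terms of degree below $D$. Its coefficient $g(R)$ of $x^D$ is an integer multiple of $\gamma=1/(D!\,(2\nu)^D)$. If $G$ has no $h$-clique, then $g$ is identically zero. Otherwise $g(R)\ne0$ for at least a $2^{-D}$ fraction of all $R$.*

*Proof.* Expand

$$\log\det L_R=\sum_{j\ge1}\frac{(-1)^{j+1}}{j}\operatorname{Tr}\big((L_R-I)^j\big)$$

as a sum over closed walks on the ground set. In each step a nonempty set of coordinates *moves*, and the others stay fixed. A move of coordinate $t$ contributes $x$ times an entry of $H_t$. A walk counts only if all its items lie in $R$. For $f_2$, its weight is also multiplied by the number of moves of coordinate 1.

If a walk avoids some $Y^\ell$, its contribution to $f(R^S)$ does not depend on whether $\ell\in S$, so it cancels in $\Psi_R$. In every other walk, each coordinate visits all $r$ layers and hence moves at least $r$ times. This gives at least $D$ moves in total.

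Consider such a walk with exactly $D$ moves and nonzero weight. Each coordinate $t$ goes once around the cycle and takes a single value $u^\ell_t$ in layer $\ell$. Consecutive values satisfy $A_{t,\ell}(u^\ell_t,u^{\ell+1}_t)=1$. The item that the walk visits in $Y^\ell$ must have contents $u^\ell$, so $u^\ell\in Z_\ell$. Thus $(u^\ell)$ is a closed run, and $G$ has an $h$-clique.

A walk with $D$ moves has at most $D$ steps. Hence $g(R)\in\gamma\mathbb Z$, and $g$ is a polynomial of degree at most $D$ in the indicator vector of $R$.

Finally take $R=\emptyset$. By (2) and (3), only $S=\mathbb Z_r$ contributes to $g(\emptyset)$, and its contribution is a positive multiple of $\operatorname{Tr}M^r$. So $g(\emptyset)>0$ when $G$ has an $h$-clique. A nonzero function of degree at most $D$ on the Boolean cube is nonzero on at least a $2^{-D}$ fraction of the cube. ∎

For complex $|x|\le\rho$ we still have $\|L-I\|<1/3$. This gives $|f_1|\le N$, and

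$$|f_2|=\big|\operatorname{Tr}\big(L_R^{-1}(xH_1\otimes L_2\otimes\cdots\otimes L_m)_R\big)\big|\le N .$$

By Cauchy's estimate, the coefficient of $x^j$ in $\Psi_R$ has absolute value at most $2^rN\rho^{-j}$.

Now fix $x$ to be the largest power of two not exceeding $N^{-D-2}$. Since $\gamma=\Omega(N^{-D})$, for large $N$ we have

$$|\Psi_R(x)-g(R)x^D|=O(Nx^{D+1})\le\gamma x^D/4 .$$

An estimate of $\Psi_R(x)$ within $\gamma x^D/8=\Omega(N^{-D^2-3D})$ therefore decides whether $g(R)=0$.

### B.2 Using an algorithm that errs on some samples

Let $b=\lceil\log_2N\rceil$ and $T=b^m$. Define $\hat L=\bigotimes_t(I_b\otimes L_t)$, a tame kernel on $\hat N=TN$ items. After reindexing, it is the direct sum of $T$ copies of $L$. A subset of its ground set is thus a tuple $(R_1,\dots,R_T)$, and its value of $f$ is $\sum_jf(R_j)$.

Since $\hat N\|\hat L-I\|=o(1)$, every subset has probability $(1+o(1))2^{-\hat N}$ under $\mathcal P_{\hat L}$. Let $e(R_1,\dots,R_T)$ be the probability that the algorithm fails on that input. For uniform inputs and large $N$, we have $\mathbb Ee\le1/9$.

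Put $e_j(R)=\mathbb E[e\mid R_j=R]$ and $\bar e=\frac1T\sum_je_j$. The functions $e_j(R_j)-\mathbb Ee$ are projections of $e-\mathbb Ee$ onto mutually orthogonal subspaces. Hence

$$\operatorname{Var}\bar e\le\frac1T\sum_j\operatorname{Var}e_j\le\frac{\operatorname{Var}e}{T}\le\frac1{4T}.$$

Call $R$ *good* if $\bar e(R)\le1/5$. By Chebyshev's inequality, a uniform $R$ is good with probability $1-O(1/T)$.

Given good $R$ and $R'$, choose a position uniformly and fill the other positions with independent uniform subsets. Run the algorithm twice with this same filling, placing first $R$ and then $R'$ in the chosen position. Both runs succeed with probability at least $3/5$.

When they do, the filling and the normalizer cancel on subtraction. Prop. 2.2 then gives $f(R')-f(R)$ within $2\hat N^{5/4-C}$. A median of $O(\log N)$ independent trials has this accuracy with probability $1-o(1)$.

Now draw $R$ uniformly. Each $R^S$ is uniform, so all $2^r$ of them are good with probability $1-o(1)$. The signs in $\Psi_R$ sum to zero, so the differences $f(R^S)-f(R)$ determine it. The total error is $O(N^{5/4-C})=o(N^{-D^2-3D})$. We can therefore decide whether $g(R)=0$ with probability $1-o(1)$.

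Repeat this for $10\cdot2^D$ independent sets $R$, and report a clique if some $g(R)$ is nonzero. By Prop. B.1, the error probability is at most $e^{-10}+o(1)$. The time is $\tilde O(N^c)=O(\nu^{mc+\varepsilon})$. ∎

## Appendix C: Proof of Thm. 4.1

For the upper bound with $\kappa\ge n$, compute the powers of $M$ column by column. Each product costs $O(\kappa n)$ and uses no subtraction, as in App. A. For $\kappa<n$, form $M$ and multiply directly.

For the lower bound, put $k=\kappa/5\le\nu^2/2$, $\lambda=\min(k,\nu)$ and $K=\lceil3\log_2\nu\rceil$. We prove a bound of $\Omega(k^2\lambda/K^{10})$. We may assume that $\nu$ is large and $\lambda\ge K^2$, since the bound is trivial otherwise.

### C.1 Choosing the subset

Let $Z\subseteq\Sigma^2$ be a uniformly random bipartite graph with $k$ edges. It contains a $K\times K$ biclique with probability at most $\nu^{2K}2^{-K^2}=o(1)$. For $j=\lceil Kk/\lambda\rceil$, a given vertex has degree at least $j$ with probability at most

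$$\binom\nu j\Big(\frac k{\nu^2}\Big)^j\le(e/K)^j\le\nu^{-3}.$$

We can therefore fix a graph $Z$ with no $K\times K$ biclique and with all degrees at most $Kk/\lambda$. Use it as the filter in all five layers.

Replace each gate of a cancellation-free circuit by $O(1)$ additions and multiplications that compute its coefficients of $z^0,\dots,z^5$. By (3), this gives, with constant overhead, a monotone $\{+,\times\}$ circuit for

$$Q=\sum_{(a_0,b_0),\dots,(a_4,b_4)\in Z}\ \prod_{\ell\in\mathbb Z_5}B_{1,\ell}(a_\ell,a_{\ell+1})\,B_{2,\ell}(b_\ell,b_{\ell+1}).$$

Each of the $k^5$ monomials of $Q$ has one variable from each of the ten blocks $B_{t,\ell}$. It assigns values to the ten *slots* $a_\ell,b_\ell$. The slots are the vertices of a pentagonal prism. Its ten cycle edges correspond to the blocks, and its five rungs $a_\ell b_\ell$ to the filters.

Suppose we prescribe the values of five slots, among which are exactly $p\le2$ complete rungs. In a uniformly random monomial the five rungs are independent. The fraction of monomials with the prescribed values is therefore at most

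$$k^{-p}(K/\lambda)^{5-2p}\le\frac{K^5}{k^2\lambda}, \tag{6}$$

where we used $\lambda^2\ge k$.

### C.2 Counting gates

Two sets of slots *touch* if they intersect or are joined by an edge of the prism. A *bramble* is a family of connected sets that touch pairwise. The pentagonal prism has treewidth 4 [4], and a graph of treewidth $w$ has a bramble that no set of $w$ vertices hits [21]. Fix such a bramble.

For a gate $g$, let $\operatorname{mon}(g)$ be the set of monomials of its polynomial. Let $\operatorname{co}(g)$ be the set of monomials $\beta$ such that $\alpha\beta$ is a monomial of $Q$ for every $\alpha\in\operatorname{mon}(g)$.

We only consider gates for which both sets are nonempty. All members of $\operatorname{mon}(g)$ then use the same blocks, and all members of $\operatorname{co}(g)$ use the remaining blocks. Let $\operatorname{In}(g)$ be the set of slots that take at least $K$ values over $\operatorname{mon}(g)$. Define $\operatorname{Out}(g)$ in the same way from $\operatorname{co}(g)$.

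*The sets $\operatorname{In}(g)$ and $\operatorname{Out}(g)$ do not touch.* A slot incident to a block on each side takes a single value, because every $\alpha$ must agree with every $\beta$. Thus a slot of $\operatorname{In}(g)$ has both its blocks on one side, and a slot of $\operatorname{Out}(g)$ has both on the other. Two such slots are distinct and share no cycle edge. If they formed a rung, their values would give a $K\times K$ biclique in $Z$.

Call $g$ *heavy* if $\operatorname{In}(g)$ contains a member of the bramble. Inputs are not heavy. The output is heavy, since each slot takes at least $\lambda/K\ge K$ values in $Q$.

Given a monomial $\mu$ of $Q$, descend from the output through heavy gates. Maintain a factorization $\mu=\alpha\beta$ with $\alpha\in\operatorname{mon}(g)$ and $\beta\in\operatorname{co}(g)$, starting with $\beta=1$.

- At a sum, choose a child $g'$ with $\alpha\in\operatorname{mon}(g')$. Move to it if it is heavy, and stop otherwise.
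- At a product $g'g''$, write $\alpha=\alpha'\alpha''$ accordingly. If a child is heavy, move to it and absorb the other factor into $\beta$. Stop otherwise.

A *stopping site* is a product gate, or a sum gate together with its chosen child. There are at most two sites per gate. At a sum site, take $g''$ to be the constant 1. Every monomial that stops at a site then belongs to $\operatorname{mon}(g')\operatorname{mon}(g'')\operatorname{co}(g)$.

We have $\operatorname{In}(g'),\operatorname{In}(g'')\subseteq\operatorname{In}(g)$ and $\operatorname{In}(g'')\subseteq\operatorname{Out}(g')$. Hence no two of the sets

$$\operatorname{In}(g'),\qquad\operatorname{In}(g''),\qquad\operatorname{Out}(g)$$

touch. Let $U$ be the set of slots outside all three.

A member of the bramble that avoids $U$ is connected, so it lies within one of the three sets. It cannot lie in either of the first two, because $g'$ and $g''$ are not heavy. It cannot lie in the third, because it touches a member contained in $\operatorname{In}(g)$. Thus $U$ hits the bramble, and $|U|\ge5$.

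Each slot in $U$ takes fewer than $K$ values among the monomials that stop at this site. By (6), the site accounts for at most a fraction $K^{10}/(k^2\lambda)$ of the monomials of $Q$. Every monomial stops somewhere, so the monotone circuit has at least $k^2\lambda/(2K^{10})$ gates. ∎
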